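\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}

\newcommand{\pmw}{\mbox{{\sf PMW\textsuperscript{Pub}}}\xspace}
\newcommand{\mwem}{\mbox{{\sf MWEM}}\xspace}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\privD}{\widetilde{D}}
\newcommand{\pubD}{\widehat{D}}
\newcommand{\pubX}{\widehat{\mathcal{X}}}
\newcommand{\teps}{\tilde{\varepsilon}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\err}{err}

\begin{document}

\title{A Short Accuracy Proof for\\Private Query Release with Public Data}
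\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Public data can make differentially private query release faster and more accurate. Liu, Vietri, Steinke, Ullman, and Wu showed that their algorithm \pmw competes with the best reweighting of a public dataset. Their proof combines a long potential calculation with three concentration inequalities. We give a short, self-contained proof of the same theorem, for the same algorithm, in which the only tail bound is one application of Markov's inequality. The argument also yields an explicit bound for every number of iterations and a better dependence on the failure probability.
\end{abstract}

\section{Introduction}

An organization that holds sensitive records often needs to publish many statistics about them. Under differential privacy \cite{DMNS06}, this is the problem of \emph{private query release}. A convenient solution is a synthetic distribution on which every query has nearly the same answer as on the private data. When a related dataset is already public, one can look for such a distribution among the reweightings of the public records.

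Liu et al.\ \cite{LVSUW21} do this with an algorithm called \pmw. Their main theorem concerns $n$ private records, $m$ public records, a query set $\cQ$, and a privacy parameter $\teps$. It states that, with probability at least $1-\beta$, all queries are answered with error
\[
O\left(f+\sqrt{\frac{\log|\cQ|\cdot\big(\sqrt{\log m}+\log(1/\beta)\big)}{n\teps}}\right),
\]
where $f$ is the error of the best reweighting.

Two features make this harder than the usual analysis of private multiplicative weights. The private data need not be a mixture of public records, and in the existing proof this mismatch interacts with the noise. Also, the bound has no room for the logarithm that is lost by requiring every iteration to be accurate. We show that each difficulty can be removed in a few lines.

\paragraph{Our Contributions}
\begin{enumerate}
\item We prove the theorem at full strength, using two observations. First, if distances are measured from the best reweighting rather than from the private data, the triangle inequality separates the mismatch from the noise. Second, once the noise is fixed, the algorithm has only $|\cQ|^T$ possible runs of $T$ iterations, and summing over them controls all the selections at once.

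\item We thereby dispense with the chi-square tail bound, the subgaussian tail bound, Azuma's inequality, and the expected-utility theorems for private selection on which the original proof relies. The same argument covers both of the algorithm's selection rules and its clipping step.

\item We obtain an explicit bound for all $T\ge1$. At the prescribed $T$, and in the nontrivial range $n\teps\ge\log|\cQ|$, the term that depends on $\beta$ decays as $1/(n\teps)$ rather than $1/\sqrt{n\teps}$.
\end{enumerate}

\subsection{Related Work}

The algorithm and the theorem belong to Liu et al.\ \cite{LVSUW21}, and theirs is the only earlier proof of the full statement that we know. It builds on the analysis of \mwem by Hardt, Ligett, and McSherry \cite{HLM12}, which descends from Hardt and Rothblum \cite{HR10}. The analysis in \cite{HLM12} conditions on all iterations being accurate, as do later treatments of this and related algorithms \cite{NWD21,AFNNTZ26}. That route is short but gives a weaker bound (Appendix~\ref{app:others}).

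Our deterministic inequality \eqref{eq:squares} is not new. Its one-step form, with the private data as the comparator, is the key lemma of \cite{HLM12}, and it belongs to the family of square-loss bounds for exponentiated gradient developed by Kivinen and Warmuth \cite{KW97}. An equivalent expression occurs midway through the calculation in \cite{LVSUW21}, where it is then expanded further. We derive it by the classical device of following the weight of one expert \cite{LW94,FS97}. Applying Markov's inequality to an exponential moment is Chernoff's method. Our contribution is the way these standard pieces are put together.

Recently, Fitzsimons \cite{Fit26} and Zou \cite{Zou26} analyzed a different process, which has a fixed step size and takes no measurements. Fitzsimons gives a short second-moment bound that allows a mismatched target and, like ours, pays for the mismatch twice. Zou obtains a high-probability bound from a martingale estimate. Both regard a run as a function of its list of selected queries, a viewpoint we share. Their results do not cover \pmw, whose step sizes depend on noisy measurements.

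\section{Preliminaries}

Let $\cX$ be a data domain, $\privD\in\cX^n$ a private dataset, and $\pubD\in\cX^m$ a public dataset. We assume no relationship between the two datasets. We write $\pubX$ for the set of distinct records of $\pubD$ and $\Delta(\pubX)$ for the set of distributions on $\pubX$. Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm.

\begin{definition}[Statistical queries and max error]
A statistical query is a function $q:\cX\to[0,1]$. Its answer $q(B)$ on a dataset or distribution $B$ is the mean of $q$ under $B$. For a finite nonempty set $\cQ$ of such queries, the max error of a distribution $B$ is
\[
\err(B)=\max_{q\in\cQ}|q(B)-q(\privD)|.
\]
\end{definition}

The function $\err$ is convex and takes values in $[0,1]$. Queries with large error are found by one of two mechanisms.

\begin{definition}[Selection mechanisms]\label{def:select}
Given scores $s:\cQ\to\mathbb{R}$ with maximum $s^*$ and a scale $\sigma>0$, put $w(q)=e^{-(s^*-s(q))/(2\sigma)}$. The \emph{exponential mechanism} \cite{MT07} returns $q$ with probability $w(q)/\sum_{q'}w(q')$. The \emph{permute-and-flip mechanism} \cite{MS20} tosses an independent coin for each $q$, with heads probability $w(q)$, and returns the first query showing heads in a uniformly random order.
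\end{definition}

We use two facts from calculus: $e^u\le1+u+u^2$ for $|u|\le1$, and, for $Z\sim\mathcal{N}(0,1)$,
\[
\E\big[e^{Z^2/4}\big]=\frac{1}{\sqrt{2\pi}}\int_{\mathbb{R}} e^{-u^2/4}\,du=\sqrt2 .
\]

\section{\mwem with Public Data}

In this section we recall the algorithm and record the one property that we need from each of its randomized steps.

\subsection{\mwem}

\mwem \cite{HLM12} starts from the uniform distribution on a finite domain and repeats three steps. It selects a query that the current distribution answers badly, measures that query on the private data with noise, and tilts the distribution toward the measurement. Its output is the average of the iterates.

\subsection{\pmw}

\pmw \cite{LVSUW21} runs the same loop starting from the empirical distribution of $\pubD$, so all its iterates lie in $\Delta(\pubX)$. Algorithm~\ref{alg} restates it. In the notation of \cite{LVSUW21}, our $\sigma$ is $1/(n\varepsilon_0)$.

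\begin{algorithm}[ht]
\caption{\pmw \cite{LVSUW21}}
\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $\privD\in\cX^n$, $\pubD\in\cX^m$, queries $\cQ$, privacy parameter $\teps>0$, integer $T\ge1$.
\STATE Set $\sigma=\sqrt{2T}/(n\teps)$, and let $A_0$ be the empirical distribution of $\pubD$.
\FOR{$t=1$ {\bfseries to} $T$}
\STATE \textbf{Sample:} Choose $q_t$ by either mechanism of Definition~\ref{def:select}, with scale $\sigma$ and scores $s(q)=|q(A_{t-1})-q(\privD)|$.
\STATE \textbf{Measure:} Draw $z_t\sim\mathcal{N}(0,1)$, and let $a_t$ be $q_t(\privD)+\sigma z_t$ clipped to $[0,1]$.
\STATE \textbf{Update:} Set $A_t(x)\propto A_{t-1}(x)\exp\big(q_t(x)(a_t-q_t(A_{t-1}))/2\big)$ for $x\in\pubX$.
\ENDFOR
\STATE {\bfseries Output:} $A=\frac1T\sum_{t=1}^T A_{t-1}$.
\end{algorithmic}
\end{algorithm}

\textbf{Selection.} Define the \emph{gap} of a query at iteration $t$ by
\[
g_t(q)=\err(A_{t-1})-|q(A_{t-1})-q(\privD)|.
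\]
Both mechanisms return $q$ with probability at most $w(q)$. For the exponential mechanism, the denominator is at least $1$. For permute-and-flip, the coin of $q$ must show heads. Hence
\begin{equation}\label{eq:select}
\Pr[q_t=q\mid\text{earlier iterations}]\le e^{-g_t(q)/(2\sigma)}.
\end{equation}

\textbf{Measurement.} Since $q_t(\privD)\in[0,1]$, clipping cannot move the measurement away from it. Hence
\begin{equation}\label{eq:measure}
|a_t-q_t(\privD)|\le\sigma|z_t|.
\end{equation}

\section{Theoretical Analysis}

We compare the output of Algorithm~\ref{alg} with the following benchmark.

\begin{definition}[Best mixture error \cite{LVSUW21}]
Let $f=\min_{B\in\Delta(\pubX)}\err(B)$, and let $\mu\in\Delta(\pubX)$ attain this minimum.
\end{definition}

Randomness will enter the error bound only through the total gap $G=\sum_{t=1}^T g_t(q_t)$ and the length of the noise vector $z=(z_1,\dots,z_T)$. We control the two together.

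\begin{lemma}\label{lem:count}
For every $\beta\in(0,1)$, with probability at least $1-\beta$,
\[
\frac GT+\frac{\sigma\|z\|}{\sqrt T}\le2\sigma\left(\log(2|\cQ|)+\frac{\log(1/\beta)}{T}\right).
\]
\end{lemma}

\begin{proof}
Draw $z$ in advance, independently of the randomness used for selection. Given $z$, the list $(q_1,\dots,q_T)$ determines all the iterates, and so determines $G$. Multiplying \eqref{eq:select} over $t$ shows that a list with total gap $G$ has probability at most $e^{-G/(2\sigma)}$. Each of the $|\cQ|^T$ lists therefore contributes at most $1$ to $\E[e^{G/(2\sigma)}\mid z]$. Setting $R=G/(2\sigma)+\|z\|^2/4$, we get
\[
\E\big[e^R\big]\le|\cQ|^T\,\E\big[e^{\|z\|^2/4}\big]=\big(\sqrt2\,|\cQ|\big)^T.
\]
By Markov's inequality, $R\le T\log(\sqrt2\,|\cQ|)+\log(1/\beta)$ with probability at least $1-\beta$. Since $\|z\|/\sqrt T\le\frac12+\|z\|^2/(2T)$, the left side of the lemma is at most $2\sigma(\frac14+R/T)$. The claim follows because $\frac14\le\log\sqrt2$.
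\end{proof}

The rest of the argument is deterministic. It rests on the fact that the weight of a public record cannot grow by more than a factor of $m$.

\begin{proposition}\label{prop:main}
For every $T\ge1$ and $\beta\in(0,1)$, with probability at least $1-\beta$, the output of Algorithm~\ref{alg} satisfies
\[
\err(A)\le2f+2\sqrt{\frac{\log m}{T}}+\frac{2\sqrt{2T}}{n\teps}\left(\log(2|\cQ|)+\frac{\log(1/\beta)}{T}\right).
\]
\end{proposition}

\begin{proof}
Write $p_t=q_t(A_{t-1})$, $b_t=q_t(\mu)$, and $\eta_t=(a_t-p_t)/2$, and regard $a,b,p$ as vectors in $\mathbb{R}^T$. The update is the same as multiplying $A_{t-1}(x)$ by $e^{\eta_t(q_t(x)-p_t)}$ and normalizing. Under $A_{t-1}$, this exponent has mean zero and absolute value at most $|\eta_t|\le\frac12$, so the normalizing constant is at most $1+\eta_t^2\le e^{\eta_t^2}$. As $A_0(x)\ge1/m$ and $A_T(x)\le1$, every $x\in\pubX$ satisfies
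\[
\sum_{t=1}^T\Big(\eta_t\big(q_t(x)-p_t\big)-\eta_t^2\Big)\le\log\frac{A_T(x)}{A_0(x)}\le\log m.
\]
Average over $x\sim\mu$, which replaces $q_t(x)$ by $b_t$. Since $4\eta_t(b_t-p_t)-4\eta_t^2=(b_t-p_t)^2-(b_t-a_t)^2$, the result is
\begin{equation}\label{eq:squares}
\|b-p\|^2\le\|b-a\|^2+4\log m.
\end{equation}
Now $|b_t-q_t(\privD)|\le f$, so \eqref{eq:measure} gives $|b_t-a_t|\le f+\sigma|z_t|$. Taking square roots in \eqref{eq:squares} and using the triangle inequality,
\[
\|b-p\|\le f\sqrt T+\sigma\|z\|+2\sqrt{\log m}.
\]
By the definition of the gap, $\err(A_{t-1})\le g_t(q_t)+f+|b_t-p_t|$. Convexity of $\err$ and Cauchy--Schwarz then give
\[
\err(A)\le\frac GT+f+\frac{\|b-p\|}{\sqrt T}\le2f+2\sqrt{\frac{\log m}{T}}+\frac GT+\frac{\sigma\|z\|}{\sqrt T}.
\]
Lemma~\ref{lem:count} bounds the last two terms, and $\sigma=\sqrt{2T}/(n\teps)$.
\end{proof}

Substituting the number of iterations prescribed by Liu et al.\ gives their theorem. The few lines of arithmetic are in Appendix~\ref{app:proofs}. Their choice of $T$ divides by $\log|\cQ|$ and so presupposes $|\cQ|\ge2$, although Proposition~\ref{prop:main} does not.

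\begin{theorem}[{\cite[Theorem 4.4]{LVSUW21}}]\label{thm:main}
Let $\privD\in\cX^n$ and $\pubD\in\cX^m$, let $\cQ$ be a finite set of at least two statistical queries, and let $\teps>0$ and $\beta\in(0,1)$. Run \pmw with either selection mechanism for
\[
T=\Theta\left(\frac{n\teps\sqrt{\log m}}{\log|\cQ|}+\log(1/\beta)\right)
\]
iterations, rounded up to an integer. With probability at least $1-\beta$, its output $A\in\Delta(\pubX)$ satisfies
\[
\max_{q\in\cQ}|q(A)-q(\privD)|\le2f+O\left(\sqrt{\frac{\log|\cQ|\cdot\big(\sqrt{\log m}+\log(1/\beta)\big)}{n\teps}}\right).
\]
The implied constant depends only on the constants in the choice of $T$.
\end{theorem}

\subsection{Privacy Analysis}

We have not changed the algorithm, so it remains $\frac12\teps^2$-concentrated differentially private \cite[Theorem 4.5]{LVSUW21}. That guarantee is a direct application of composition \cite{BS16} to the $2T$ randomized steps, and the accuracy proof does not use it.

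\section{Conclusion and Discussion}

The accuracy of \pmw follows from two simple bounds: each public record starts with weight at least $1/m$, and there are only $|\cQ|^T$ lists of queries. The proof uses the selection rule only through \eqref{eq:select}. It uses the measurements only through \eqref{eq:measure}, their range $[0,1]$, and one exponential moment of a noise vector drawn independently of the selection randomness. In particular, the noise need not be centered.

Convexity is what lets us pass from the iterates to their average. Liu et al.\ report that the last iterate does better in experiments, and it would be interesting to find an equally short analysis of that variant.

\appendix
\section{Appendix}

\subsection{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\gamma=\log|\cQ|/(n\teps)$. If $m=1$, then $A=\mu$ and $\err(A)=f$. If $m\ge2$ and $\gamma>1$, the claim follows from $\err(A)\le1$. Otherwise $\sqrt{\log m}/\gamma\ge\sqrt{\log2}$, so rounding affects only constants and $T=\Theta\big(\sqrt{\log m}/\gamma+\log(1/\beta)\big)$. In particular, $\log(2|\cQ|)+\log(1/\beta)/T=O(\log|\cQ|)$. Proposition~\ref{prop:main} now gives, with probability at least $1-\beta$,
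\[
\err(A)-2f\le O\left(\sqrt{\frac{\log m}{T}}+\gamma\sqrt T\right)=O\left(\sqrt{\gamma\sqrt{\log m}}+\gamma\sqrt{\log(1/\beta)}\right).
\]
This is the sharper bound announced in the introduction. It implies the theorem because $\gamma\le\sqrt\gamma$.
\end{proof}

\subsection{Discussion of other analyses}\label{app:others}

\paragraph{Liu et al.\ (2021).}
The proof of \cite[Proposition A.1]{LVSUW21} expands the decrease of a relative-entropy potential around the private answer $q_t(\privD)$. This leads to a quadratic inequality for the average error of the selected queries, and three random sums have to be controlled. The squared noise is handled by a chi-square tail bound. The product of the noise and the mismatch $q_t(\mu)-q_t(\privD)$ is handled by a subgaussian bound with adaptively chosen coefficients. The selections are handled by an expected-utility lemma \cite{BNSSSU16}, which extends to permute-and-flip by \cite{MS20}, followed by Azuma's inequality. In our proof the quadratic inequality and the second sum never arise, and Lemma~\ref{lem:count} treats the other two sums together.

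Their subgaussian step treats $a_t-q_t(\privD)$ as a centered Gaussian, which describes the measurement before clipping. Our argument needs only \eqref{eq:measure}, so it applies to the clipped measurement directly. Their explicit bound has the same term $2f$ as ours and assumes $T\ge7\log(3/\beta)$. We do not claim to improve each of its numerical constants.

\paragraph{A union bound over iterations.}
Conditioning on every iteration being accurate, as in \cite{HLM12}, replaces the bound of Lemma~\ref{lem:count} by $O(\sigma\log(T|\cQ|/\beta))$. For fixed $m\ge2$, $|\cQ|$, and $\beta$, the prescribed $T$ is of order $n\teps$, so this term is of order $\log(n\teps)/\sqrt{n\teps}$. Theorem~\ref{thm:main} requires order $1/\sqrt{n\teps}$, so that argument does not recover it.

\end{document}
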